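# Least Area of the Exceptional Set in Constrained Attitude Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost-global attitude controller may fail on a set of measure zero. This paper determines how small that set can be when one boresight must avoid $n\ge1$ pairwise disjoint forbidden cones. Let $L$ be the length of a shortest network joining the cones on the unit sphere. For every Filippov closed loop and every initial angular velocity, the attitudes that are not brought safely near the target by a given deadline form a set of area at least $2\pi L-8\pi^2/e$. For a constant target, a set of area at most $2\pi L+8\pi$ is constructed whose complement carries a potential with a single critical point and a fixed-time sliding mode law, with no torque limit imposed. The least area is therefore $2\pi L$ up to an absolute additive constant, and it has order $\sqrt n$ in the worst case. The gradient flow of a recently proposed barrier potential can fail on an area of order at least $n$, for every gain, even when the least area is bounded. Finally, for sufficiently thin cones and $n^{-2}\le\delta\le n^{-1/2}$, planned slews that exceed the eigenaxis angle by at most $\delta$ require a worst-case area of exact order $(n/\delta)^{1/3}$.

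## I. Introduction

A spacecraft that carries a sensitive instrument has to reach its commanded attitude without sweeping the boresight across bright objects. Each object can be passed on either side, so a feedback law must divide the initial attitudes among different routes. Its guarantees are lost on the dividing set. The area of that set measures, to first order, how many initial attitudes lie within a small sensor error of it.

Feedback designs for this task commonly combine an attractive term with repulsive ones (see, e.g., [1]–[3]). Barman, Kumar and Gupta [4] recently proposed a barrier potential on $\mathrm{SO}(3)$ and a fixed-time sliding mode law based on its gradient. Besides the forbidden attitudes, they exclude only the half-turns from the target, a surface of area $8\pi$ that does not depend on the cones. They state that every remaining attitude is steered safely to a neighborhood of the target. This raises the question of how much has to be excluded.

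The known obstructions are topological. Continuous feedback cannot stabilize an attitude globally [5], obstacles force saddles on navigation functions [6], and the set that must be removed, called a cut, obeys homological lower bounds [7], [8]. These results do not bound its area.

Smallest cuts have been studied in geometry. Without cones, the half-turn set is optimal, by the classical minimality of projective planes (see, e.g., [9]). On a punctured sphere or plane, shortest cuts are Steiner trees (see, e.g., [10], [11]). In dimension three there are existence and regularity results and covering-space methods [12], [13], but no estimate for the constrained attitude space appears to be known. The two-dimensional answer does not transfer directly. The bundle $\mathrm{SO}(3)\to\mathbb S^2$ is twisted, so a tilted surface might be much smaller than the one lying over a Steiner tree.

This paper shows that tilting saves at most a constant. The contributions are the following.

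(i) The least area $A$ of a cut is shown to satisfy
$$\max\Big\{2\pi L-\frac{8\pi^2}{e},\ 4L,\ |\Sigma|\Big\}\le A\le 2\pi L+2|\Sigma|, \tag{1}$$
where $|\Sigma|<4\pi$ is the unobstructed solid angle. Thus $|A-2\pi L|<30$ for every arrangement of disjoint cones, and the two sides of (1) differ by a factor below $3.6$. The lower bound assumes no regularity of the cut. For a constant target, the upper bound is approached by a fixed-time sliding mode law.

(ii) The half-turn set is shown to be a cut only when there is a single cone and it contains the antipode of the target boresight. Moreover, for some arrangements with $A\le8\pi+1$, the gradient flow of the potential of [4] fails on an area of at least $2\pi(n-3)$, whatever its gain.

(iii) For thin cones, a sharp cube-root law is established between the area of the cut and the excess length of planned slews. It is analogous to the trade-off between total length and path length in shallow-light trees [14].

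## II. Preliminaries and Problem Statement

### A. Notations

The tangent vector $R\omega^\times$ is identified with $\omega\in\mathbb R^3$ and given length $|\omega|$, so distance on $\mathrm{SO}(3)$ is rotation angle. The metric of [4] would double all areas. Unit quaternions identify $\mathrm{SO}(3)$ with the projective space covered by a sphere of radius $2$. *Lines* and *planes* are understood projectively. Lines are geodesics, and each plane has area $8\pi$. The half-turn set $\Gamma=\{R:\operatorname{tr}R=-1\}$ is a plane.

Length and area mean the Hausdorff measures $\mathcal H^1$ and $\mathcal H^2$. Constants in $O(\cdot)$ are absolute.

### B. Spacecraft Dynamics and Pointing Constraints

The motion obeys
$$\dot R=R\omega^\times,\qquad I\dot\omega=-\omega\times I\omega+\tau+\tau_d, \tag{2}$$
where $I$ is the inertia matrix and $\tau_d$ is a measurable disturbance with $|\tau_d|\le\bar\tau_d$. The target is the identity $\mathbb I$.

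For a body-fixed boresight $g\in\mathbb S^2$, put $\operatorname{pr}(R)=Rg$. This map sends the tangent vector $\omega$ to a vector of length $|g\times\omega|$. It is a Riemannian submersion whose fibers are noncontractible lines of length $2\pi$. The cones and the free sets are
$$C_i=\{v\in\mathbb S^2:y_i\cdot v\ge\cos\theta_i\},\quad C=\bigcup_{i=1}^nC_i,\quad \Sigma=\mathbb S^2\setminus C,\quad \mathcal F=\operatorname{pr}^{-1}(\Sigma),$$
with axes $y_i\in\mathbb S^2$ and half-angles $\theta_i\in(0,\pi)$. The admissible set of [4] is $\mathcal F\setminus\Gamma$.

**Assumption 1.** There are $n\ge1$ cones, they are pairwise disjoint, and $g\in\Sigma$.

### C. Definitions and Lemmas

**Definition 1.** A *cut* is a relatively closed set $Z\subset\mathcal F$ such that every loop in $\mathcal F\setminus Z$ is contractible in $\mathcal F$. The infimum of $\mathcal H^2(Z)$ over all cuts is denoted by $A$.

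**Definition 2.** The *Steiner length* $L$ is the infimum of $\mathcal H^1(N)$ over finite unions $N$ of great-circle arcs for which $N\cup C$ is connected.

**Definition 3.** A *steering rule* off a relatively closed set $Z\subset\mathcal F$ is a continuous map $W:(\mathcal F\setminus Z)\times[0,1]\to\mathcal F$ with $W(R,0)=R$ and $W(R,1)=\mathbb I$. It has *detour* at most $\delta$ if each route $W(R,\cdot)$ has length at most $d(R,\mathbb I)+\delta$.

**Definition 4.** A *Filippov closed loop* is a system
$$\dot R=R\omega^\times,\qquad (\dot\omega,\dot\zeta)\in F(t,R,\omega,\zeta)$$
on an open domain. Here $\zeta$ is a finite-dimensional controller state, and $F$ is upper semicontinuous with nonempty compact convex values. Fix $\omega(0)$, $\zeta(0)$, a deadline $T$, and a simply connected open set $\mathcal B\subset\mathcal F$. An initial attitude is *served* if the initial state is in the domain and every maximal solution exists on $[0,T]$, keeps $R(t)\in\mathcal F$ there, and has $R(T)\in\mathcal B$.

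Definition 4 covers discontinuous, time-varying and dynamic feedback. It also covers tracking, with $\mathcal B$ a small ball around the reference at time $T$.

**Lemma 1.** A set $Z\subset\mathcal F$ is a cut in each of the following cases:

(i) There is a steering rule off $Z$.

(ii) $Z$ is relatively closed, and $\mathcal F\setminus Z$ carries a smooth proper function $V\ge0$ with exactly one critical point.

(iii) $Z$ is the set of attitudes not served by a Filippov closed loop.

*Proof.* In (i), $W$ contracts every loop. In (ii), the critical point is the minimum, and the flow of $-\operatorname{grad}V$ carries each compact set into a small ball around it.

For (iii), recall from [15, §§7–8] the following facts. If all solutions from one initial state exist on $[0,T]$, they form a compact set. Moreover, under a sufficiently small perturbation of the initial state and of the graph of $F$, every solution exists on $[0,T]$ and is uniformly close to one of the original solutions.

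Hence the served set is open, and a given loop of served attitudes remains served under small perturbations of the graph. By Cellina's theorem [16, §1.12], there are locally Lipschitz functions whose graphs lie within any prescribed distance of the graph of $F$. The flow of a sufficiently close one deforms the loop, within $\mathcal F$, into $\mathcal B$. ∎

**Lemma 2** (classical)**.** Let $Y\subset\mathbb R^3$ be a Borel set of finite area.

(i) $Y$ is the disjoint union of a 2-rectifiable Borel set and a Borel set missed by almost every line (Besicovitch–Federer, [17, Chs. 15 and 18]).

(ii) Almost every plane meets $Y$ in a set of finite length [17, Thm. 7.7].

(iii) A planar 1-rectifiable Borel set of positive length is met by a set of lines of positive measure [17, Ch. 18].

(iv) Any two points of a compact connected set of finite length are joined in it by a rectifiable arc [18, Ch. 3].

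(v) Two distinct components of a compact subset of $\mathbb S^2$ are separated by a Jordan curve disjoint from that subset [19, Ch. VI].

The area and coarea formulas on rectifiable sets [20, §3.2] are also used.

### D. Problem Statement

The objective is to determine $A$ from the arrangement of the cones, with an error independent of their number, sizes and spacing. A controller whose failure set has nearly this area is also required.

## III. A Lower Bound on the Area of Cuts in SO(3)

The bound is obtained by slicing a cut with sections of $\operatorname{pr}$. Each slice projects to a network that joins the cones. No section is orthogonal to the fibers, so a single family of slices loses a constant factor. To avoid this loss, two sections are placed at random so that their slope has mean zero and mean square one. Only the seam between them has to be paid for.

For $u\in\mathbb S^2$ and $v\ne-u$, let $Q_u(v)$ be the smallest rotation taking $u$ to $v$. Choose $R_u$ with $R_ug=u$, measurably in $u$. Every attitude with boresight $v\neq -u$ has a unique representation
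$$\sigma_{u,\psi}(v)=Q_u(v)R_u\exp(\psi g^\times),\qquad \psi\in\mathbb R/2\pi\mathbb Z .$$
This is the usual swing–twist decomposition. Denote the twist by $\psi_u(R)$.

**Lemma 3.** With $b=R^\top u$,
$$\operatorname{grad}\psi_u(R)=\frac{g+b}{1+g\cdot b}. \tag{3}$$
The image of $\sigma_{u,\psi}$ lies in a plane. This plane is uniformly distributed when $u$ and $\psi$ are independent and uniform.

*Proof.* Rotation with $\omega=g$ increases $\psi_u$ at unit rate. So does rotation with $\omega=b$, because
$$\exp(su^\times)\sigma_{u,\psi}(v)=\sigma_{u,\psi+s}(\exp(su^\times)v).$$
Rotation with $\omega=g\times b$ changes only the factor $Q_u(v)$. These three derivatives agree with (3). They determine the gradient when $b\neq g$, and continuity covers $b=g$.

The image of $\sigma_{u,\psi}$ lies in the left translate of the plane $\{\exp(w^\times):w\perp g\}$ by $R_u\exp(\psi g^\times)$. That rotation has the Haar distribution, so the normal quaternion of the translated plane is uniform. ∎

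**Lemma 4.** A cut $Z$ of finite area contains a 2-rectifiable Borel set $Z_r$ with the following property. For almost every plane $P$, the set $Z\cap P$ has finite length, and each of its 1-rectifiable Borel subsets lies in $Z_r$ up to a set of length zero.

*Proof.* Cover projective space by finitely many bounded parts of affine charts. The charts are bi-Lipschitz there, and they preserve null sets of lines and of planes. Lemma 2(ii) gives finite length. Lemma 2(i) gives $Z_r$ such that almost every line misses $Z\setminus Z_r$.

By Fubini's theorem on incident line–plane pairs, almost every line in almost every plane misses $Z\setminus Z_r$. The last assertion follows from Lemma 2(iii). ∎

Fix $h\in[-1,1)$. The *seam* is $\Lambda=\{v:u\cdot v=h\}$, a circle or a point of length $2\pi\sqrt{1-h^2}$. Define a section off the seam by
$$\sigma(v)=\begin{cases}\sigma_{u,\psi}(v),&u\cdot v>h,\\ \sigma_{-u,\psi}(v),&u\cdot v<h.\end{cases}$$

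**Lemma 5.** For a cut of finite area and almost every $(u,\psi)$,
$$L\le2\pi\sqrt{1-h^2}+\mathcal H^1\big(\operatorname{pr}(Z_r\cap\operatorname{im}\sigma)\big). \tag{4}$$

*Proof.* By Lemma 3, the planes containing $\operatorname{im}\sigma$ may be assumed to satisfy Lemma 4. The set
$$K=C\cup\Lambda\cup\{v\in\Sigma\setminus\Lambda:\sigma(v)\in Z\}$$
is compact, because $\sigma$ is continuous off $\Lambda$ and $Z$ is relatively closed.

Suppose that two cones lie in different components of $K$. By Lemma 2(v), a Jordan curve outside $K$ separates them. Its image under $\sigma$ is a loop in $\mathcal F\setminus Z$ and hence contracts in $\mathcal F$. Projection then contracts the Jordan curve in $\Sigma$, which is impossible. All cones therefore lie in one component.

Remove the interiors of the cones from this component. What remains is compact and has finite length. It is connected, since each circle $\partial C_i$ is connected and any separation would extend over the cones. Using Lemma 2(iv), join one point of each $\partial C_i$ successively to those already joined, stopping at the first contact. This gives a tree $\mathcal T$ made of finitely many rectifiable arcs that meet only at endpoints.

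Along each arc, successively discard the stretch between the first and last visits to a cone. Replace the finitely many remaining stretches by geodesics. The resulting network is allowed in Definition 2, so $L\le\mathcal H^1(\mathcal T\cap\Sigma)$.

Finally, $\sigma((\mathcal T\cap\Sigma)\setminus\Lambda)$ is a 1-rectifiable subset of $Z$. By Lemma 4, it lies in $Z_r$ up to length zero. This gives (4). ∎

**Theorem 1.** Under Assumption 1, every cut satisfies
$$\mathcal H^2(Z)\ge\max\Big\{2\pi L-\frac{8\pi^2}{e},\ 4L,\ |\Sigma|\Big\}.$$
In particular, this bound holds for the unserved attitudes of every Filippov closed loop, for each deadline and each initial angular velocity.

*Proof.* Each fiber over $\Sigma$ is noncontractible and so meets $Z$. Since $\operatorname{pr}$ is 1-Lipschitz, $\mathcal H^2(Z)\ge|\Sigma|$.

For the other bounds, assume that $Z$ has finite area. Let $\nu$ be a unit normal of $Z_r$, defined almost everywhere. Put $G=\operatorname{grad}\psi_u$ where $u\cdot Rg>h$, and $G=\operatorname{grad}\psi_{-u}$ where $u\cdot Rg<h$. Put $G=0$ over the seam.

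The coarea factor of the twist on $Z_r$ is $|\nu\times G|$, and its level curves are tangent to $\nu\times G$. Projection multiplies their length element by $|g\times(\nu\times G)|/|\nu\times G|$. Integrate (4) over $\psi\in[0,2\pi]$, and then average over $u$. This yields
$$2\pi L-4\pi^2\sqrt{1-h^2}\le\int_{Z_r}\mathbb E_u\,|g\times(\nu\times G)|\,d\mathcal H^2. \tag{5}$$

At a fixed attitude, $b=R^\top u$ is uniform on $\mathbb S^2$, so $\mu=g\cdot b$ is uniform on $[-1,1]$. Let $\perp$ denote the component orthogonal to $g$. By (3), $G=g+a$, where
$$a=\frac{b_\perp}{1+\mu}\quad(\mu>h),\qquad a=-\frac{b_\perp}{1-\mu}\quad(\mu<h).$$
Consequently,
$$g\times(\nu\times G)=\nu_\perp-(g\cdot\nu)a .$$
For $h>-1$, symmetry about $g$ gives $\mathbb E a=0$, and
$$\mathbb E|a|^2=\frac12\int_h^1\frac{1-\mu}{1+\mu}\,d\mu+\frac12\int_{-1}^h\frac{1+\mu}{1-\mu}\,d\mu=\ln\frac4{1-h^2}-1 .$$
Choose $h$ with $\sqrt{1-h^2}=2/e$. Then $\mathbb E|a|^2=1$, so
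$$\mathbb E|g\times(\nu\times G)|^2=|\nu_\perp|^2+(g\cdot\nu)^2=1$$
for every direction $\nu$. By Cauchy–Schwarz, the integrand in (5) is at most one. Hence
$$\mathcal H^2(Z_r)\ge2\pi L-8\pi^2/e. \tag{6}$$

Now take $h=-1$. The bisector $m=(g+b)/|g+b|$ ranges over a hemisphere, with $G=m/(g\cdot m)$ and $db=4(g\cdot m)\,dm$. The integrand in (5) is at most
$$\mathbb E|\nu\times G|=\frac1\pi\int_{g\cdot m>0}|\nu\times m|\,dm=\frac1{2\pi}\int_{\mathbb S^2}|\nu\times m|\,dm=\frac\pi2 .$$
Thus $\mathcal H^2(Z_r)\ge4L$. ∎

**Remark 1.** Let $Z^\varepsilon$ be the $\varepsilon$-neighborhood of a cut. It consists of the attitudes that a sensor error smaller than $\varepsilon$ can report as lying on the cut. Its volume satisfies
$$\liminf_{\varepsilon\to0}\frac{\operatorname{vol}(Z^\varepsilon)}{2\varepsilon}\ge2\pi L-\frac{8\pi^2}{e}.$$
Indeed, for a compact rectifiable set this lower limit is at least the area [21, Prop. 2.101]. Apply this to compact subsets of $Z_r$ and use (6). If $Z$ has infinite area, a packing by $\varepsilon$-balls shows that the limit is infinite.

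## IV. Design of a Fixed-Time Sliding Mode Controller with a Nearly Least Cut

The cut constructed in this section consists of walls over a Steiner network and one suitably placed plane.

**Lemma 6.** For every $\eta>0$, there is a relatively closed, piecewise smooth set $Z\subset\mathcal F$ with
$$\mathcal H^2(Z)\le2\pi L+2|\Sigma|+\eta$$
and a diffeomorphism $\Phi:\mathcal F\setminus Z\to\mathbb R^3$ with $\Phi(\mathbb I)=0$.

*Proof.* Take a network $N$ of length close to $L$. If it passes through $g$, replace its part inside a tiny triangle around $g$ by the boundary of that triangle. Delete the parts inside the cones and subdivide at crossings. Then pass to a spanning tree, counting each cone as one vertex. This can be done with $2\pi\mathcal H^1(N)\le2\pi L+\eta$.

The set $\Omega=\mathbb S^2\setminus(N\cup C)$ contains $g$, is connected, and has connected complement. By the Riemann mapping theorem, there is a diffeomorphism $f:\Omega\to\mathbb R^2$ with $f(g)=0$.

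For $y\in C$, the twist $\psi_{-y}$ is smooth on all of $\mathcal F$. Shift it by a constant so that it vanishes at $\mathbb I$, and define
$$Z=\{R\in\mathcal F:Rg\in N\ \text{ or }\ \psi_{-y}(R)=\pi\},\qquad \Phi(R)=\Big(f(Rg),\ \tan\frac{\psi_{-y}(R)}2\Big).$$
The swing–twist decomposition shows that $\Phi$ is a diffeomorphism. The walls over $N$ have area at most $2\pi\mathcal H^1(N)$. By (3), the level surface of the twist has area
$$U(y)=\int_\Sigma|\operatorname{grad}\psi_{-y}|\,dv=\int_\Sigma\frac{2\,dv}{|v-y|}.$$

It remains to choose $y$. The Coulomb kernel $2/|v-y|$ is positive definite, and its integral over either variable is $8\pi$. Applying positivity to $1_\Sigma-|\Sigma|/4\pi$ gives $\int_\Sigma U\ge2|\Sigma|^2$. Therefore
$$\int_CU\le8\pi|\Sigma|-2|\Sigma|^2=2|\Sigma|\,|C|,$$
and some $y\in C$ has $U(y)\le2|\Sigma|$. ∎

In these coordinates, a standard fixed-time design applies (see, e.g., [22]). Write $x=\Phi(R)$ and $\dot x=D(R)\omega$, where $D$ is invertible. For $k,T>0$, define
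$$S=\dot x+k(1+|x|^2)x,\qquad \gamma=\|DI^{-1}\|\bar\tau_d+\frac\pi T(1+|S|^2),$$
$$\tau=\omega\times I\omega-ID^{-1}\Big(\dot D\omega+k(1+|x|^2)\dot x+2k(x\cdot\dot x)x+\gamma\frac S{|S|}\Big). \tag{7}$$
At $S=0$, the last quotient ranges over the closed unit ball.

**Theorem 2.** Under Assumption 1, let $Z$ and $\Phi$ be as in Lemma 6.

(i) The potential $V=|\Phi|^2/2$ is proper on $\mathcal F\setminus Z$. Its only critical point is a nondegenerate minimum at $\mathbb I$.

(ii) Given $T>0$ and a neighborhood $\mathcal E$ of $(\mathbb I,0)$, the following holds for all sufficiently large $k$. Every Filippov solution of (2) and (7) starting in $(\mathcal F\setminus Z)\times\mathbb R^3$ stays in that set, lies in $\mathcal E$ for all $t\ge T$, and converges to $(\mathbb I,0)$.

(iii) The bounds (1) hold.

*Proof.* Part (i) holds because $\Phi$ is a diffeomorphism.

For (ii), substitution gives $\dot S=-\gamma S/|S|+DI^{-1}\tau_d$. Hence
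$$\frac{d}{dt}\arctan|S|\le-\frac\pi T$$
almost everywhere on $\{S\ne0\}$. Also, $\frac d{dt}|x|\le|S|-k|x|$. Thus $x$ and $\dot x$ remain bounded, and the solution exists for all time in a compact subset of $(\mathcal F\setminus Z)\times\mathbb R^3$.

For $t\ge T/2$, one has $S=0$. The quantity $|x|^2/(1+|x|^2)<1$ then decays exponentially at rate $2k$. For $t\ge T$, this gives
$$|x|^2\le\frac1{e^{kT}-1},\qquad |\dot x|=k(1+|x|^2)|x|.$$
Both quantities tend to zero uniformly as $k\to\infty$. For fixed $k$, they tend to zero as $t\to\infty$.

Part (iii) follows from (i), Lemma 1(ii) and Theorem 1. ∎

**Remark 2.** The law (7) is undefined on $Z$, and its torque is not bounded uniformly over initial states. Theorem 1 shows that no amount of torque allows a substantially smaller cut.

## V. Cuts of Barrier Potentials and of Nearly Shortest Slews

A controller that stays close to the unconstrained eigenaxis slew needs a separate wall behind each cone. This section measures the cost of those walls.

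On $\mathrm{SO}(3)\setminus\Gamma$, use the Gibbs vector, which points along the rotation axis and has norm $\tan(\phi/2)$ for rotation angle $\phi$. This is an affine chart, and eigenaxis slews to $\mathbb I$ are radial segments. Write the Gibbs vector as $(x,z)\in\mathbb C\times\mathbb R$. Here $z$ is the component along $g$, and multiplication by $\mathrm i$ on $g^\perp$ is $x\mapsto x\times g$.

Multiplying the quaternions of a swing and a twist shows that the fiber over $y\ne-g$ is the line $x=c(1+\mathrm iz)$. Its *label* $c$ is the Gibbs vector of $Q_g(y)$. For $y\ne\pm g$, put
$$F_y(x,z)=x/c-\mathrm iz .$$
The fiber is $\{F_y=1\}$. Its *shadow* is the half-plane $\mathcal S_y=\{F_y\in[1,\infty)\}$, consisting of the points whose radial segment meets the fiber. Distinct $y$ give distinct planes $\{\operatorname{Im}F_y=0\}$.

**Lemma 7.** Let $y\ne\pm g$ make an angle $s$ with $g$.

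(i) The shadow $\mathcal S_y$ has area $4(\pi-s)$.

(ii) Suppose that $y\in C$. A loop in $\mathcal F\setminus\Gamma$ that meets $\mathcal S_y$ exactly once, and crosses it there, is not contractible in $\mathcal F$.

*Proof.* The fiber and $\Gamma$ are at distances $s$ and $\pi$ from $\mathbb I$. The shadow is thus a lune of angle $(\pi-s)/2$ on a sphere of radius $2$, which gives (i).

In (ii), $F_y-1$ winds once around zero along the loop. If $q_0$ is the scalar part of the quaternion, then $q_0(F_y-1)$ is a linear function of the quaternion that vanishes only on the fiber. Therefore $(F_y-1)^2/|F_y-1|^2$ extends to a continuous map from $\mathcal F$ to the circle. Its degree on the loop is $\pm2$. ∎

The potential of [4], with gain $\alpha>0$, is
$$\Psi_\alpha=\Psi_x\Big(1+\frac B\alpha\Big),\qquad \Psi_x=2-2\cos\frac\phi2,\qquad B=\sum_i\ln\frac{1+\cos\theta_i}{\cos\theta_i-y_i\cdot Rg}.$$
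Every term of $B$ is nonnegative. The sliding motion of [4] is designed to follow $-\operatorname{grad}\Psi_\alpha$. Let $Z_\alpha$ be the set of attitudes in $\mathcal F$ from which this gradient flow does not converge to $\mathbb I$ within $\mathcal F\setminus\Gamma$.

**Theorem 3.** Let $y_0,y_1,\dots,y_m$ be distinct points of $\mathbb S^2\setminus\{\pm g\}$, let $s_i$ be the angle between $y_i$ and $g$, and let $\eta>0$. For sufficiently thin cones with axes $y_1,\dots,y_m$, the following hold.

(i) For all sufficiently large $\alpha$,
$$\mathcal H^2(Z_\alpha)\ge4\sum_{i=1}^m(\pi-s_i)-\eta. \tag{8}$$

(ii) Three further disjoint cones can be placed arbitrarily near $y_0$ so that (8) holds for every $\alpha>0$.

*Proof.* (i) For $1\le i\le m$, choose a compact set $K_i$ in the relative interior of $\mathcal S_{y_i}$ that misses all the other shadows, including $\mathcal S_{y_0}$. Since the planes are distinct, the total area of the $K_i$ can be made larger than the right side of (8).

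Through each $p\in K_i$, draw the normal geodesic segment $[p_-,p_+]$ of half-length $\epsilon$. Let $X_i$ be the union of these segments. For small $\epsilon$, the sets $X_i$ are disjoint, and $X_i$ avoids $\Gamma$, the fiber over $y_i$, and the other shadows.

The radial segments from all the points $p_\pm$ form a compact set that misses every shadow. Let $X$ be a compact neighborhood of this set in the chart that also misses the shadows. Take the cones thin enough that $X$ and all $X_i$ lie in $\mathcal F$.

As $\alpha\to\infty$, $\Psi_\alpha\to\Psi_x$ in $C^2$ on $X$. Moreover,
$$\partial_\phi\Psi_\alpha=\Big(1+\frac B\alpha\Big)\sin\frac\phi2+\frac{\Psi_x}{\alpha}\,\partial_\phi B$$
is positive on a fixed small punctured ball about $\mathbb I$ for $\alpha\ge1$, since $\Psi_x=O(\phi^2)$. The gradient lines of $\Psi_x$ are radial. By continuous dependence, there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, the gradient lines from all $p_\pm$ stay in $X$ and converge to the stable equilibrium $\mathbb I$.

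If $[p_-,p_+]$ missed $Z_\alpha$, the flow would contract the loop formed by this segment and the two gradient lines. That contradicts Lemma 7(ii). Hence normal projection maps $Z_\alpha\cap X_i$ onto $K_i$. Its local Lipschitz constant is at most $1/\cos(\epsilon/2)$, so (8) follows when $\epsilon$ is chosen small enough.

(ii) Take a tiny equilateral triangle of side $2\theta_0$ centered at $y_0$. Place cones of half-angle $\theta\in[\theta_0/2,\theta_0)$ at its vertices. Their contribution to $B$ is bounded in $C^2$ on $X$, uniformly in $\theta$. The preceding argument therefore works with $\alpha_0$ independent of $\theta$.

As $\theta\uparrow\theta_0$, the function $B$ tends uniformly to infinity over the free part of the triangle's boundary. It stays bounded over a fixed neighborhood of the center. Over the boundary, $\alpha\Psi_\alpha\ge\Psi_xB$, with $\Psi_x$ bounded away from zero. Near the center, $\alpha\Psi_\alpha\le2(\alpha_0+B)$ for $\alpha\le\alpha_0$.

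For $\theta$ close to $\theta_0$ and all $\alpha\le\alpha_0$, an open set of attitudes is therefore trapped over the triangle. Then $Z_\alpha$ has infinite area. ∎

The next theorem shows how the area falls when a detour is permitted. Its proof uses one identity. Let $p,q$ be points of the chart with rotation angles $\phi_p,\phi_q$, and let $\beta$ be the angle between their Gibbs vectors. Put $\Delta=\phi_p-\phi_q$, and let $\phi_p+E$ be the length of the broken line from $p$ through $q$ to the origin. The spherical law of cosines gives
$$\sin\frac E4\,\sin\frac{E+2\Delta}4=\sin\frac{\phi_p}2\,\sin\frac{\phi_q}2\,\sin^2\frac\beta2. \tag{9}$$

**Theorem 4.** There are absolute constants $c_1,c_2>0$ such that the following hold for $n\ge2$ and $n^{-2}\le\delta\le n^{-1/2}$.

(i) For any $n$ distinct axes other than $g$ and all sufficiently small half-angles, some steering rule with detour at most $\delta$ has $\mathcal H^2(Z)\le c_2(n/\delta)^{1/3}$.

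(ii) There are $n$ axes such that, for all sufficiently small half-angles, every steering rule with detour at most $\delta$ has $\mathcal H^2(Z)\ge c_1(n/\delta)^{1/3}$.

*Proof.* (i) First take the half-angles to be zero, so that the obstacles are $n$ lines. For a large absolute constant $\kappa$, put
$$J=\lceil n^{2/3}\delta^{1/3}\rceil,\qquad M=\lceil\kappa(n/\delta)^{1/3}\rceil,\qquad \ell=\pi/J,\qquad w=1/M .$$
Then $J\le M$. Divide each face of a cube centered at the origin into $M^2$ squares. The pyramids over these squares are convex, have angular diameter $O(w)$, and are bounded by $O(M)$ planes in total. Divide them into cells $j\ell<\phi<(j+1)\ell$, for $0\le j<J$. The cell boundaries, including $\Gamma$, have area $O(M)$.

In each pyramid, choose a ray that meets no obstacle. From the cell with index $j$, go straight to the waypoint on this ray with $\phi=\max(j-1,0)\ell$, and then follow the ray to the origin. For $j\le1$, the route is radial. For $j\ge2$, one has $\Delta\ge\ell$ and $E+2\Delta\le3\pi$, so (9) gives
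$$E=O(w^2/\ell)=O(\delta/\kappa^2).$$
Choose $\kappa$ so that $E\le\delta/2$.

The first leg stays in its pyramid and has length $O(\ell)$. An obstacle crosses each dividing plane at most once and each dividing sphere at most twice, so it meets $O(M)$ closed cells. It therefore blocks routes from $O(M)$ cells.

In each such cell, the blocked starting points lie in the plane through the obstacle and the waypoint. Let $Z$ consist of these plane sections and all cell boundaries. A cell is covered by $O(\ell/w)$ balls of radius $O(w)$, so each section has area $O(\ell w)$. The rule is continuous off $Z$, and
$$\mathcal H^2(Z)=O(M+nM\ell w)=O\big((n/\delta)^{1/3}\big).$$

Now let the half-angles be small and positive. Around obstacle $i$, write unit quaternions as $(\cos(r/2)e^{\mathrm i\xi_1},\sin(r/2)e^{\mathrm i\xi_2})$, where $r$ is the distance from the obstacle. The metric is
$$dr^2+4\cos^2(r/2)\,d\xi_1^2+4\sin^2(r/2)\,d\xi_2^2 .$$
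Replacing $r\in(0,2\theta_i]$ by $\theta_i+r/2$ defines a homeomorphism from the complement of the lines onto $\mathcal F$. Transport the rule and $Z$ by it.

The first two terms of the metric do not increase, and $\xi_2$ varies by at most $\pi$ along a straight leg. Thus the detour increases by $O(\sum_i\theta_i)$. In the variables $e^{\mathrm ir/2},e^{\mathrm i\xi_1},e^{\mathrm i\xi_2}$, the set $Z$ is a bounded semialgebraic surface and so has finite area. The homeomorphism is uniformly Lipschitz from these variables to $\mathrm{SO}(3)$. Hence the image of the part with $0<r\le2\theta_i$ has area tending to zero with $\theta_i$. This proves (i).

(ii) For a small absolute constant $\kappa\in(0,1)$, put
$$J=\lfloor n^{2/3}\delta^{1/3}\rfloor,\qquad M=\lfloor\kappa(n/\delta)^{1/3}\rfloor .$$
If $M=0$, the bound $\mathcal H^2(Z)\ge|\Sigma|$ suffices. Otherwise let $\ell=1/J$ and $w=1/M$. Then
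$$JM\le n,\qquad \delta\le\kappa w,\qquad \delta\ell\le2\kappa^2w^2. \tag{10}$$
Choose axes with labels $c=(1+j\ell)e^{\mathrm ikw}$, for $0\le j<J$ and $0\le k<M$. Give the remaining axes labels of modulus greater than $10$. To each of the first $JM$ labels, attach the box of points
$$p(\varphi,\lambda,z)=\big(ce^{\mathrm i\varphi}(\lambda+\mathrm iz),\,z\big),\qquad |\varphi|\le\frac w3,\quad 1+\frac\ell8\le\lambda\le1+\frac\ell4,\quad |z|\le1 .$$
In this box, $|x|/|1+\mathrm iz|\in(|c|,|c|+\ell/2]$. Thus $z$ and $|x|$ determine $j$ and $\lambda$, and $\arg x$ then determines $k$. The boxes are therefore disjoint, and they lie in $\mathcal F$ when the cones are thin. Also, $1\le|p|<4$.

Fix a box with axis $y$, and fix $\lambda$ and $z$. Along the arc parametrized by $\varphi$,
$$\operatorname{Im}F_y(p)=\lambda\sin\varphi-z(1-\cos\varphi).$$
This has the sign of $\varphi$ and modulus at least $|\varphi|/2$. The arc therefore crosses $\mathcal S_y$ exactly once, at $\varphi=0$.

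Suppose that the arc misses $Z$, and let $p$ be either endpoint. The route from $p$ avoids $\Gamma$, since visiting $\Gamma$ costs a detour of at least $2(\pi-2\arctan4)>\delta$. Suppose that the route contains a point $q\in\mathcal S_y$. Then $E\le\delta$ in (9), and $\phi_p,\phi_q\ge\pi/2$.

The linear function $\operatorname{Im}F_y$ has norm at most $\sqrt2$. It vanishes at $q$ and has modulus at least $w/6$ at $p$. Hence $\beta\ge w/34$.

The linear function $\operatorname{Re}F_y$ has norm at most $1$. It is at least $1$ at $q$ and at most $1+\ell+w$ at $p$. Comparing its values on the unit vectors along $p$ and $q$ gives
$$\cot\frac{\phi_q}2=\frac1{|q|}\le\frac1{|p|}+\ell+w+\beta=\cot\frac{\phi_p}2+\ell+w+\beta .$$
Hence $\Delta\le2(\ell+w+\beta)$. Now (9) and (10) yield
$$\beta^2=O\big(\delta(\delta+\ell+w+\beta)\big)=O(\kappa\beta^2),$$
which is impossible for small $\kappa$.

Both endpoint routes thus avoid $\mathcal S_y$. Together with the arc, they form a loop that is not contractible, by Lemma 7(ii). Yet the steering rule contracts this loop. It follows that every such arc meets $Z$.

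The map to $(\lambda,z)$ has an absolute Lipschitz constant on each box, because $\lambda=(|x|^2/|c|^2-z^2)^{1/2}\ge1$. It sends the part of $Z$ in the box onto a rectangle of area $\ell/4$. Summing over the $JM$ boxes bounds $\mathcal H^2(Z)$ below by a constant multiple of $M$. ∎

**Remark 3.** At $\delta=n^{-2}$, the worst-case area has order $n$, as in Theorem 3. At $\delta=n^{-1/2}$, it has order $\sqrt n$, which Example 2 below shows to be unavoidable for any detour. The rule in Theorem 4(i) plans a route through one waypoint, and it is not claimed to come from a static feedback.

## VI. Results and Discussions

**Example 1: The half-turn set.** Suppose that some cone does not contain $-g$. In the plane $z=0$, that cone is a disk, and the shadow of its axis is a ray starting inside the disk. A slightly larger circle crosses this ray once. By Lemma 7(ii), $\Gamma\cap\mathcal F$ is not a cut.

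Otherwise, disjointness forces $n=1$ and $-g\in C_1$. Then $\mathcal F\setminus\Gamma\cong\Sigma\times(-\pi,\pi)$ is contractible, and $\Gamma\cap\mathcal F$ is a cut. Outside this one case, no Filippov closed loop serves all of $\mathcal F\setminus\Gamma$, so the guarantee of [4, Thm. 3] cannot hold as stated.

The first numerical example of [4] has one $12^\circ$ cone that does not contain $-g$. There $L=0$, and moving the excluded plane is enough. The construction in Lemma 6 with $y=y_1$ gives a cut of area $8\pi(1-\sin6^\circ)\approx22.5$.

**Example 2: Evenly spread cones.** Among any $m\ge2$ axes, a comparison of cap areas gives two within distance $4\arcsin(m^{-1/2})\le2\pi/\sqrt m$. Joining such a pair, deleting one of its points, and repeating shows that $L\le4\pi\sqrt n$ for every arrangement.

Conversely, $n\ge2$ axes at mutual distances at least $d=2/\sqrt n$ can be chosen greedily. If the half-angles are at most $d/4$, every network crosses the $n$ disjoint annuli with radii $d/4$ and $d/2$. Hence $L\ge\sqrt n/2$. By (1), the supremum over arrangements of $n\ge2$ cones satisfies
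$$2\sqrt n\le\sup A\le8\pi^2\sqrt n+8\pi .$$
No excluded set of bounded area can therefore work for all $n$. Since $L$ is unbounded, the coefficient $2\pi$ of $L$ is optimal on both sides of (1).

**Example 3: Clustered cones.** Let $n\ge4$. Apply Theorem 3(ii) with $m=n-3$, placing all the points in a tiny disk at an angle below $\pi/2$ from $g$. The Steiner length can be made arbitrarily small, so
$$A\le8\pi+1,\qquad \mathcal H^2(Z_\alpha)\ge2\pi(n-3)\quad\text{for every }\alpha>0 .$$
The failure set of the barrier potential then exceeds the optimum by a factor of order at least $n$, however the gain is tuned.

## VII. Conclusions

For one boresight and disjoint forbidden cones, the least area of a cut was shown to equal $2\pi$ times the Steiner length of the cones, with an error below $30$. The lower bound applies to every Filippov closed loop, and a fixed-time sliding mode law approaches the upper bound for a constant target. Staying close to eigenaxis slews was shown to require larger cuts, with a sharp cube-root trade-off for thin cones. The exact additive term remains undetermined. In particular, it is left open whether $A\ge2\pi L$ always holds.

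## References

[1] U. Lee and M. Mesbahi, "Feedback control for spacecraft reorientation under attitude constraints via convex potentials," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 50, 2014.

[2] S. Kulumani and T. Lee, "Constrained geometric attitude control on SO(3)," *Int. J. Control Autom. Syst.*, vol. 15, 2017.

[3] M. Sawant and A. Tayebi, "Constrained stabilization on the n-sphere with conic and star-shaped constraints," arXiv:2509.02487, 2025.

[4] S. Barman, S. R. Kumar, and R. Gupta, "Geometric fixed-time sliding mode control for constrained attitude tracking on SO(3)," arXiv:2609.01211, 2026.

[5] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[6] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

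[7] Y. Baryshnikov and B. Shapiro, "How to run a centipede: A topological perspective," in *Geometric Control Theory and Sub-Riemannian Geometry*. Springer, 2014.

[8] Y. Baryshnikov, "Topological perplexity of feedback stabilization," *J. Appl. Comput. Topol.*, vol. 7, 2023.

[9] M. Berger, "Du côté de chez Pu," *Ann. Sci. École Norm. Sup.*, vol. 5, 1972.

[10] J. Erickson and S. Har-Peled, "Optimally cutting a surface into a disk," *Discrete Comput. Geom.*, vol. 31, 2004.

[11] S. Amato, G. Bellettini, and M. Paolini, "Constrained BV functions on covering spaces for minimal networks and Plateau's type problems," *Adv. Calc. Var.*, vol. 10, 2017.

[12] J. Choe, "On the existence and regularity of fundamental domains with least boundary area," *J. Differential Geom.*, vol. 29, 1989.

[13] K. A. Brakke, "Soap films and covering spaces," *J. Geom. Anal.*, vol. 5, 1995.

[14] S. Khuller, B. Raghavachari, and N. Young, "Balancing minimum spanning trees and shortest-path trees," *Algorithmica*, vol. 14, 1995.

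[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[18] K. J. Falconer, *The Geometry of Fractal Sets*. Cambridge Univ. Press, 1985.

[19] M. H. A. Newman, *Elements of the Topology of Plane Sets of Points*, 2nd ed. Cambridge Univ. Press, 1951.

[20] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[21] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford Univ. Press, 2000.

[22] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.
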